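\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Optimization With Event-triggered Broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the main theorem of Liu, Li, and Shi: with summable triggering thresholds, their event-triggered linearized augmented Lagrangian method (LALM) solves composite convex problems at the rate $O(1/t)$. We observe that stale broadcasts do nothing except shift the multiplier of the periodic method. A suitable potential is non-increasing under a periodic step and $1$-Lipschitz in the shift, so the theorem follows from the triangle inequality. No preliminary bound on the iterates and no lemma on nonlinear recursions is needed. All the stated constants are recovered when the penalty parameter satisfies $\beta\le1$. For $\beta>1$, two of the three printed inequalities are false because of a missing square root; we prove them with the corrected coefficient and show that it is optimal. The same observation also gives linear convergence for strongly convex and smooth problems.
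\end{abstract}

\section{Introduction}
In decentralized optimization, networked agents minimize a sum of private functions by exchanging estimates with their neighbors. Primal-dual schemes, such as the method in \cite{pgextra} and the LALM \cite{xu}, solve this problem exactly with constant stepsizes, but they communicate at every iteration. Event-triggered schemes let an agent stay silent until its estimate has moved by more than a threshold. This idea was applied to the alternating direction method of multipliers in \cite{coca} and to its linearization in \cite{cola}. Liu, Li, and Shi \cite{lls} applied it to the LALM. Their main result \cite[Theorem~1]{lls} gives explicit $O(1/t)$ bounds on the consensus and objective errors for nonsmooth problems.

Their proof follows the usual analysis of inexact first-order methods, due to Schmidt, Le~Roux, and Bach \cite{schmidt}. Errors enter the descent inequality through inner products with the iterates, so the inequality is used twice. The first pass bounds the iterates by solving a recursion of the form $u_t^2\le S_t+\sum_{k\le t}\lambda_ku_k$. The second substitutes that bound back to obtain the rate. Rasch and Chambolle \cite{rasch} treated inexact primal-dual algorithms in this way, and the recursion lemma remains in use \cite{mirciu}. Lu and Yang \cite{luyang} gave very short proofs for exact and linearized methods. However, their extension to inexact updates \cite[Theorem~3]{luyang} assumes a bounded primal-dual domain, whereas the multiplier of a consensus constraint is unrestricted. \emph{Can the bounds of \cite{lls} be reached in one pass, without assuming or first proving that the iterates are bounded?}

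This note shows that they can. The proof has three features. 1) The triggering errors in both updates are absorbed into one shift of the multiplier, so only the error-free descent inequality is required. 2) The accumulated optimality gaps are placed under the same square root as the primal-dual distance. Moving the shift then raises this potential by at most the distance moved. 3) At zero shift, the potential already contains both the objective error and the consensus error.

Several ingredients are borrowed. The error-free descent inequality, and the final step that separates the two errors, are standard; see \cite[Lemmas~2.3 and~2.4]{xu} and \cite{luyang}. Controlling distances under summable errors by the triangle inequality is classical \cite{rockafellar}. Reading the infeasibility of an average from the accumulated multiplier is done, e.g., in \cite{yuneely}, and charging a moving reference point by its path length is familiar from dynamic regret \cite{zinkevich}. What is contributed here is the shift and the potential that combine these ideas. No result of these papers is invoked in the proofs.

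Throughout, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^{\mathrm T}Px$. The extreme eigenvalues of a symmetric matrix $P$ are $\lmax(P)$ and $\lmin(P)$. An $n\times n$ matrix $P$ acts on $\mathbb R^{mn}$ as $P\otimes I_m$. Empty sums are zero.

\section{Problem Statement and Preliminaries}
\subsection{Problem statement}
A group of $n\ge2$ agents seeks to solve
\begin{equation}\label{problem}
\min_{\theta\in\mathbb R^m}\ \sum_{i=1}^n\big(f_i(\theta)+g_i(\theta)\big),
\end{equation}
where $f_i$ is convex and differentiable, and $g_i$ is proper, convex, and lower semicontinuous. Both are known only to agent $i$. The agents communicate over a simple undirected graph with Laplacian $\cL$.

\begin{assumption}\label{as:graph}
The graph is connected and does not change with time.
\end{assumption}

\subsection{Primal-dual formulation}
For $x=(x_1,\dots,x_n)\in\mathbb R^{mn}$, put $f(x)=\sum_if_i(x_i)$, $g(x)=\sum_ig_i(x_i)$, and $F=f+g$. Problem \eqref{problem} amounts to minimizing $F$ subject to $\sqrt{\cL}x=0$. As in \cite{lls}, let $(x^*,y^*)$ be a KKT pair, that is,
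\[
-\sqrt{\cL}y^*\in\partial F(x^*),\qquad \sqrt{\cL}x^*=0.
\]
Given a penalty parameter $\beta>0$, write $B=\sqrt{\beta\cL}$ and $v^*=y^*/\sqrt\beta$. By the definition of a subgradient, the convex function
\begin{equation}\label{gap}
G(x)=F(x)-F(x^*)+\langle v^*,Bx\rangle
\end{equation}
is nonnegative.

\section{Algorithm Reformulation}
\subsection{The event-triggered algorithm}
Let $H=\mathrm{diag}(\eta_1,\dots,\eta_n)\succ0$ and $P=H-\beta\cL$, and let $E_{i,k}\ge0$ be the triggering thresholds. Algorithm~1 of \cite{lls} starts from any $x_0$, with $\tilde x_0=x_0$ and $z_0=0$, and iterates
\begin{subequations}\label{alg}
\begin{align}
x_{k+1}&=\arg\min_x\Big\{g(x)+\tfrac12\|x-x_k\|_H^2+\langle\nabla f(x_k)+z_k+\beta\cL\tilde x_k,x\rangle\Big\},\label{primal}\\
\tilde x_{i,k+1}&=\begin{cases}x_{i,k+1},&\text{if }\|x_{i,k+1}-\tilde x_{i,k}\|>E_{i,k+1},\\ \tilde x_{i,k},&\text{otherwise},\end{cases}\\
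z_{k+1}&=z_k+\beta\cL\tilde x_{k+1}.\label{dual}
\end{align}
\end{subequations}
Here $\tilde x_{i,k}$ is the latest broadcast of agent $i$.

\begin{assumption}\label{as:threshold}
The sequence $E_k=\max_iE_{i,k}$ is non-increasing and has a finite sum.
\end{assumption}

The triggering rule ensures that the errors $e_k=\tilde x_k-x_k$ satisfy
\begin{equation}\label{errors}
e_0=0,\qquad \varepsilon_k:=\|Be_k\|\le\sqrt{n\beta\lmax(\cL)}\,E_k .
\end{equation}

\subsection{Connection with the periodic LALM}
Define
\[
s_k=B\sum_{j=1}^kx_j,\qquad w_k=B\Big(e_k+\sum_{j=1}^ke_j\Big),
\]
so that $s_0=w_0=0$. Summing \eqref{dual} gives
\[
z_k+\beta\cL\tilde x_k=B(s_k+w_k)+\beta\cL x_k=B(s_{k+1}+w_k)+\beta\cL(x_k-x_{k+1}).
\]
The optimality condition of \eqref{primal} is therefore
\begin{equation}\label{inclusion}
P(x_k-x_{k+1})-B(s_{k+1}+w_k)\in\nabla f(x_k)+\partial g(x_{k+1}).
\end{equation}
In other words, the passage from $(x_k,s_k+w_k)$ to $(x_{k+1},s_{k+1}+w_k)$ is an \emph{exact} step of the periodic LALM. Triggering only moves the shift $w_k$ between steps.

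\section{Main Results}
\subsection{Convergence rate for composite objectives}
\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is Lipschitz continuous with constant $l_{f_i}>0$.
\end{assumption}
With $L_f=\mathrm{diag}(l_{f_1},\dots,l_{f_n})$, this gives the usual quadratic upper bound
\begin{equation}\label{smooth}
f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_{L_f}^2 .
\end{equation}
Set $W=\beta\cL+\mathbf1\mathbf1^{\mathrm T}/n$. The constants of \cite{lls} are
\[
a=\max\{2\beta\lmax(\cL),1\},\qquad b=\min\Big\{\lmin(L_f),\frac1{\lmax(W)}\Big\},\qquad A_t=\frac{2a\sqrt n}{b}\sum_{k=0}^{t-1}E_k .
\]

\begin{theorem}[{\cite[Theorem~1]{lls}, with the coefficient $c$ corrected}]\label{thm:main}
Suppose that Assumptions \ref{as:graph}--\ref{as:smooth} hold, $P\succeq L_f$, and $\rho>\|y^*\|$. For $t\ge1$, let $\hat x_t=\frac1t\sum_{k=1}^tx_k$ and
\[
R_t=\|x_0-x^*\|_P+c\rho+\sqrt{2b}\,A_t,\qquad c=\frac1{\sqrt\beta}.
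\]
Then
\begin{gather}
\|\sqrt{\cL}\hat x_t\|\le\frac{R_t^2}{2t(\rho-\|y^*\|)},\label{consensus}\\
-\frac{\|y^*\|R_t^2}{2t(\rho-\|y^*\|)}\le F(\hat x_t)-F(x^*)\le\frac{R_t^2}{2t}.\label{objective}
\end{gather}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Since $R_t$ is bounded by Assumption \ref{as:threshold}, both errors are $O(1/t)$. Three comments relate the theorem to \cite{lls}.

\emph{1) Comparison of the statements:}
The coefficient printed in \cite{lls} is $c=\|\cL W^{-1}\|$. This equals $1/\beta$, because $\beta\cL W^{-1}$ is the orthogonal projector onto $\mathbf1^\perp$. For $\beta\le1$ we have $1/\sqrt\beta\le1/\beta$, so Theorem \ref{thm:main} implies the printed statement in full. This range contains every value recommended or simulated in \cite{lls}.

For $\beta>1$, the printed upper bound on the objective error still follows from our proof (Remark \ref{rem:upper}). The other two printed inequalities fail for every $\beta>1$ (Section \ref{sec:example}). The cause is the last step of the proof in \cite{lls}, which bounds $\|y^*\|_{\cL W^{-1}}$ by $\rho\|\cL W^{-1}\|$ instead of $\rho\|\cL W^{-1}\|^{1/2}$.

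\emph{2) Comparison of the proofs:}
The argument in \cite{lls} inverts the Laplacian on $\mathbf1^\perp$ and derives a descent inequality with two error terms. It then bounds the iterates through \cite[Lemma~1]{schmidt}, substitutes that bound back, and takes a supremum over multipliers. Appendix A replaces these steps by the error-free descent inequality and one telescoping sum.

\emph{3) Effect of the thresholds:}
The proof shows that $\sqrt{2b}A_t$ may be replaced by
\[
\Delta_t=4\sqrt{n\beta\lmax(\cL)}\sum_{k=1}^{t-1}E_k ,
\]
which is never larger and does not blow up as $\lmin(L_f)\to0$. Monotonicity of $E_k$ is not used.

\subsection{Linear convergence for strongly convex and smooth objectives}
The reformulation \eqref{inclusion} also yields the recursion behind the second result of \cite{lls}.

\begin{assumption}\label{as:strong}
For each $i$, $g_i=0$ and $f_i$ is $\mu_{f_i}$-strongly convex with $\mu_{f_i}>0$.
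\end{assumption}
Write $M=\mathrm{diag}(\mu_{f_1},\dots,\mu_{f_n})$ and $z^*=\sqrt{\cL}y^*$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{lls}}]\label{thm:linear}
Suppose that Assumptions \ref{as:graph}--\ref{as:strong} hold and $P\succeq L_f^2/k_1$, where $0<k_1<2\lmin(M)$. Fix $k_4\in(0,1)$, and put $Q=2M-k_1I_n$ and
\[
U_k=\|x_k-x^*\|_{P+k_4Q}^2+\|z_k-z^*\|_{W^{-1}}^2 .
\]
There is $\sigma>0$ such that, for all $k\ge0$ and all $C\ge9\beta\lmax(\cL)(1+\sigma)^2/(2\sigma)$,
\begin{equation}\label{linear}
\frac{1+\sigma}2U_{k+1}\le\frac12U_k+nCE_k^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Thus $U_k$ decays geometrically whenever $E_k$ does. The constant $C$ in \cite{lls} is at least $1/(2k_5)$, where $k_5>0$ is a free parameter that the proof there requires to be small. Hence \eqref{linear} holds with that constant for all sufficiently small $k_5$. We do not reproduce the explicit range for $\sigma+k_5$ discussed after the theorem in \cite{lls}.

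\section{A Two-agent Example}\label{sec:example}
This section shows that, for every $\beta>0$, the coefficient $c=1/\sqrt\beta$ cannot be lowered in \eqref{consensus} or on the left of \eqref{objective}. It is not part of the proof of Theorem \ref{thm:main}.

Take two adjacent agents with $m=1$, $f_1(\theta)=-\theta$, $f_2(\theta)=\theta$, $g=0$, $L_f=I_2$, and $E_{i,k}=0$. With $u=(1,-1)^{\mathrm T}$, a KKT pair is $x^*=0$, $y^*=u/\sqrt2$, and $\|y^*\|=1$. Choose $x_0=0$ and $\rho=2$. For a horizon $t$, set
\[
\phi=\pi/t,\qquad H=\eta I_2,\qquad \eta=2\beta/\sin^2\phi .
\]
Then $P\succeq2\beta\cot^2\!\phi\,I_2\succ L_f$ for large $t$.

The iterates have the form $x_k=\alpha_ku$ and $z_k=(1-d_k)u$, where
\[
\eta(\alpha_{k+1}-\alpha_k)=d_k-2\beta\alpha_k,\qquad d_k-d_{k+1}=2\beta\alpha_{k+1}.
\]
Eliminating $\alpha_k$ gives $d_{k+1}=(2d_k-d_{k-1})\cos^2\phi$ with $d_{-1}=d_0=1$. The solution is $d_k=(\cos\phi)^k\cos k\phi$. Since $\hat x_t=(1-d_t)u/(2\beta t)$,
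\[
\|\sqrt{\cL}\hat x_t\|=F(x^*)-F(\hat x_t)=\frac{1+\cos^t(\pi/t)}{\beta t}.
\]
Each of the two inequalities asserts that this is at most $2c^2/t$. As $\cos^t(\pi/t)\to1$, each forces $c^2\ge1/\beta$, which excludes $c=1/\beta$ when $\beta>1$. For instance, $\beta=2$, $\eta=8$, and $t=4$ give the error $5/32$, while the printed bound is $4/32$.

\section{Conclusion}
Event-triggered broadcasting acts on the LALM as a moving shift of the multiplier. Its cost is at most the length of the path traced by that shift, and the $O(1/t)$ bounds of Liu, Li, and Shi follow in one pass. The proof uses the triggering rule only through \eqref{errors}. It therefore applies equally to quantized or otherwise perturbed broadcasts that obey the same bound.

\appendices
\section{}
Put $r=\rho/\sqrt\beta>\|v^*\|$. For $k\ge0$ and a shift $w\in\mathbb R^{mn}$, define the potential
\[
N_k(w)=\Big(\|s_k+w-v^*\|^2+\|x_k-x^*\|_P^2+2\sum_{j=1}^kG(x_j)+r^2-\|v^*\|^2\Big)^{1/2}.
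\]

\begin{lemma}\label{lem}
Under the conditions of Theorem \ref{thm:main}, each $N_k$ is $1$-Lipschitz, and $N_{k+1}(w_k)\le N_k(w_k)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem}]
Since $G\ge0$ and $r>\|v^*\|$, $N_k(w)$ is the Euclidean norm of a vector $(s_k+w-v^*,\gamma_k)$, where the real number $\gamma_k$ does not depend on $w$. This proves the first claim.

By \eqref{smooth}, the convexity of $f$ and $g$, and $L_f\preceq P$, every $p\in\nabla f(x_k)+\partial g(x_{k+1})$ satisfies
\[
F(x_{k+1})-F(x^*)\le\langle p,x_{k+1}-x^*\rangle+\tfrac12\|x_{k+1}-x_k\|_P^2 .
\]
Take $p$ from \eqref{inclusion}, and write $v=s_k+w_k-v^*$ and $v^+=s_{k+1}+w_k-v^*$. Because $B(x_{k+1}-x^*)=Bx_{k+1}=v^+-v$, we obtain
\begin{equation}\label{descent}
\begin{split}
2G(x_{k+1})&\le2\langle P(x_k-x_{k+1}),x_{k+1}-x^*\rangle+\|x_{k+1}-x_k\|_P^2-2\langle v^+,v^+-v\rangle\\
&=\|x_k-x^*\|_P^2-\|x_{k+1}-x^*\|_P^2+\|v\|^2-\|v^+\|^2-\|v^+-v\|^2 .
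\end{split}
\end{equation}
Dropping the last term gives $N_{k+1}(w_k)^2\le N_k(w_k)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem} along the closed path $0=w_0,w_1,\dots,w_{t-1},0$. It gives
\[
N_k(w_k)\le N_{k-1}(w_{k-1})+\|w_k-w_{k-1}\|\quad(1\le k<t),\qquad N_t(0)\le N_{t-1}(w_{t-1})+\|w_{t-1}\|.
\]
Add these inequalities. Since $w_k-w_{k-1}=B(2e_k-e_{k-1})$, \eqref{errors} yields
\[
N_t(0)-N_0(0)\le\sum_{k=1}^{t-1}(2\varepsilon_k+\varepsilon_{k-1})+\varepsilon_{t-1}+\sum_{k=1}^{t-1}\varepsilon_k=4\sum_{k=1}^{t-1}\varepsilon_k\le\Delta_t .
\]

It remains to evaluate the two ends. With $D=\|x_0-x^*\|_P$, we have $N_0(0)^2=D^2+r^2$. In $N_t(0)^2$, the term $-2\langle v^*,s_t\rangle$ from the first square cancels the linear terms of $2\sum_jG(x_j)$. The convexity of $F$ then gives
\begin{equation}\label{master}
2t\big(F(\hat x_t)-F(x^*)\big)+\|s_t\|^2+r^2\le N_t(0)^2\le\big(\sqrt{D^2+r^2}+\Delta_t\big)^2 .
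\end{equation}
The right side is at most $R_t^2$, because $a^2\ge2\beta\lmax(\cL)$ and $b\le1/\lmax(W)\le1$ imply
\begin{equation}\label{constants}
\Delta_t\le\sqrt2\,bA_t\le\sqrt{2b}\,A_t .
\end{equation}
On the left side, $\|s_t\|^2+r^2\ge2r\|s_t\|=2t\rho\|\sqrt{\cL}\hat x_t\|$. Together with $G(\hat x_t)\ge0$, this shows that
\[
-\|y^*\|\,\|\sqrt{\cL}\hat x_t\|\le F(\hat x_t)-F(x^*)\le\frac{R_t^2}{2t}-\rho\|\sqrt{\cL}\hat x_t\| .
\]
Comparing the outer terms proves \eqref{consensus}, and \eqref{objective} follows.
\end{proof}

\begin{remark}\label{rem:upper}
The upper bound in \eqref{objective} also holds with the printed coefficient $c=1/\beta$, for every $\beta>0$. Let $S=\sqrt{2b}A_t$. Since $\lmax(W)\ge\beta\lmax(\cL)\ge\beta$, we have $b\le1/\beta$. Thus \eqref{constants} gives both $\Delta_t\le S$ and $r\Delta_t\le r\sqrt b\,S\le\rho S/\beta$. By \eqref{master},
\[
2t\big(F(\hat x_t)-F(x^*)\big)\le(D+\Delta_t)^2+2r\Delta_t\le(D+\rho/\beta+S)^2 .
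\]
\end{remark}

\section{}
\begin{proof}[Proof of Theorem \ref{thm:linear}]
We first check that the exact step contracts, by the standard device of bounding the dual error through primal errors (see, e.g., \cite{admm,lls}). Projecting $y^*$ onto the range of $B$ does not change $z^*$, so assume that it lies there. The vectors $v$ and $v^+$ of Appendix A then lie there too. With $\xi_k=x_k-x^*$, \eqref{inclusion} becomes
\begin{equation}\label{exact}
P(\xi_k-\xi_{k+1})-Bv^+=\nabla f(x_k)-\nabla f(x^*).
\end{equation}
Strong convexity and Young's inequality give
\begin{align*}
2\langle\nabla f(x_k)-\nabla f(x^*),\xi_{k+1}\rangle&\ge2\|\xi_{k+1}\|_M^2-k_1\|\xi_{k+1}\|^2-\tfrac1{k_1}\|\nabla f(x_k)-\nabla f(x_{k+1})\|^2\\
&\ge\|\xi_{k+1}\|_Q^2-\|x_{k+1}-x_k\|_P^2 .
\end{align*}
By \eqref{exact}, inequality \eqref{descent} therefore holds with $\|\xi_{k+1}\|_Q^2$ on its left. In the norm $|(\xi,v)|=(\|\xi\|_{P+k_4Q}^2+\|v\|^2)^{1/2}$, this yields
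\[
|(\xi_k,v)|^2-|(\xi_{k+1},v^+)|^2\ge k_4\|\xi_k\|_Q^2+(1-k_4)\|\xi_{k+1}\|_Q^2 .
\]
Equation \eqref{exact} also gives $\|Bv^+\|\le(\|P\|+\|L_f\|)\|\xi_k\|+\|P\|\|\xi_{k+1}\|$. Since $Q\succ0$ and $B$ is invertible on its range, the right side of the last display is at least $\delta|(\xi_{k+1},v^+)|^2$ for some $\delta>0$ independent of $k$. Put $1+\sigma=\sqrt{1+\delta}$ and $q=1/(1+\sigma)$. Then $|(\xi_{k+1},v^+)|\le q|(\xi_k,v)|$.

Now undo the shift. We have
\[
z_k-z^*=B(v-Be_k),\qquad z_{k+1}-z^*=B(v^++Be_{k+1}-Be_k),
\]
and $\|Bh\|_{W^{-1}}=\|h\|$ for $h$ in the range of $B$. The triangle inequality, \eqref{errors}, and $E_{k+1}\le E_k$ give
\[
\sqrt{U_{k+1}}\le q\big(\sqrt{U_k}+\varepsilon_k\big)+\varepsilon_{k+1}+\varepsilon_k\le q\sqrt{U_k}+3\sqrt{n\beta\lmax(\cL)}\,E_k .
\]
By convexity of the square, $U_{k+1}\le qU_k+9n\beta\lmax(\cL)E_k^2/(1-q)$. Multiplying by $(1+\sigma)/2$ proves \eqref{linear}.
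\end{proof}

\end{document}
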